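# Quasi-Stationarity under Active Constraints: A Gap in the Minimax Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang and Wang showed that strongly convex losses can be tracked with dynamic regret $\widetilde O(J)$ when their minimizers lie in the interior of the decision set and form $J$ quasi-stationary segments. We ask what happens when constraints can be active. We determine the minimax regret over $N$ periods on every fixed convex body, up to logarithmic factors, and show that their algorithm attains it unchanged. The rate is $J$ on a polytope or a ball, $J^{2/3}N^{1/3}$ on the positive semidefinite matrices of bounded trace, and $\sqrt{JN}$ on an intersection of a cube with a ball. For $C^2$-cone reducible bodies, a standard class in conic optimization, we find all possible rates $J(N/J)^\gamma$. In dimension $d\ge3$, the exponents are exactly
$$\gamma\in\{0\}\cup\Big[\frac13,\ \frac{2^{d-2}-1}{2^{d-1}-1}\Big],$$
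and $\gamma=0$ if and only if every tangent cone is polyhedral.

## 1 Introduction

A changing environment can often be treated as stationary for as long as its optimal decision moves less than the statistical error. Huang and Wang (2025) make this precise for strongly convex losses. They call $k$ consecutive periods quasi-stationary if the minimizers stay within $O(k^{-1/2})$ of each other, and they prove that their window selection algorithm, SAWS, pays polylogarithmic regret per segment. Their theorem requires interior minimizers. We ask whether a segment is still cheap when the constraints bind.

Consider tracking a covariance matrix by least squares over the positive semidefinite cone. Suppose the optimal matrices are singular and stay within distance $h$ of each other. An eigenvector with small eigenvalue $v$ can then rotate into the kernel by an angle $h/v$. Because the constraint is active, this costs a fixed decision about $h^2/v$. Setting the eigenvalue to zero avoids that cost but creates a bias $v^2$. At $v=h^{2/3}$, both choices cost $h^{4/3}$, compared with $h^2$ in the interior. A single segment of length $N$ therefore costs $N^{1/3}$.

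This exponent turns out to be a general threshold. On a broad class of decision sets, either active constraints do not change the rate, or they are at least as costly as in this example.

**Main contributions.**

1. (Rates on every convex body) We characterize the minimax regret by a geometric modulus of the decision set, and compute the modulus in common settings.
2. (Adaptivity to the geometry) We prove that SAWS attains this rate. The analysis is different from the original one, because losses within a segment need not be $(\varepsilon,\delta)$-close for small $\delta$.
3. (A classification of exponents) For cone reducible bodies, we show that no exponent lies in $(0,1/3)$. We also find the largest exponent in each dimension and realize every value from $1/3$ up to it.

**Related works.** Interior minimizers, or small gradients at the minimizers, also appear in the squared path length bounds of Zhang et al. (2017) and Zhao and Zhang (2021). Cutler, Drusvyatskiy and Harchaoui (2023) allow constraints, but control function values through the drift of gradients. We restrict only the movement of the minimizers, so the Lagrange multipliers may fluctuate freely within a bounded range.

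For the path variation $V$, strongly convex losses admit regret $\widetilde O(1+N^{1/3}V^{2/3})$ on arbitrary bounded convex domains (Baby and Wang, 2022; Wang et al., 2026; Wang, Zhao and Zhou, 2026). Wang et al. note that piecewise constant comparators incur a first-order error, and they avoid it by leaving the domain. Our lower bound shows that, under segmentation, no algorithm can avoid this error.

The adaptive regret method of Hazan and Seshadhri (2009) competes with piecewise constant comparators, so a bound like Theorem 3.1 is to be expected for an ensemble algorithm. Combined with a Lipschitz estimate, it gives the rate $\sqrt{JN}$, whereas the lower bound of Huang and Wang has order $J$. To our knowledge, the gap between the two has not been studied.

Curvature of the domain is known to accelerate online linear prediction (Huang et al., 2017). We take cone reducibility from Bonnans and Shapiro (2000). Our powers of two resemble those in the error bounds of Sturm (2000), although we do not use those bounds. Lemma A.1 is a version of the $\ell_1$ eluder argument of Liu et al. (2022).

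**Outline.** Section 2 sets up the problem. Section 3 gives the regret bounds and examples. Section 4 classifies the modulus. Section 5 gives lower bounds and the resulting minimax rates. Section 6 concludes, and the appendices contain the proofs.

## 2 Problem Setup

Let $\Omega\subset\mathbb R^d$ be a convex body, that is, a compact convex set with nonempty interior. Let $M$ be its diameter. In period $n$, the learner chooses $\theta_n\in\Omega$ and then receives $B$ samples from an unknown distribution $\mathcal P_n$. All samples are independent.

For a known loss $\ell$, let $F_n(\theta)=\mathbb E_{z\sim\mathcal P_n}\ell(\theta,z)$, and let $\theta_n^*$ minimize $F_n$ over $\Omega$. Define
$$\Delta_n(\theta)=F_n(\theta)-F_n(\theta_n^*),\qquad \mathrm{Reg}_N=\sum_{n=1}^N\Delta_n(\theta_n).$$

**Assumption 2.1 (Regularity).** Each $\ell(\cdot,z)$ is convex and continuously differentiable. Each $F_n$ is $\rho$-strongly convex and $L$-smooth on $\Omega$, and $\|\nabla F_n(\theta_n^*)\|\le G$.

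**Assumption 2.2 (Concentration).** For $z\sim\mathcal P_n$ and every $\theta\in\Omega$, the vector $\nabla\ell(\theta,z)-\nabla F_n(\theta)$ has sub-exponential norm at most $\sigma$. The Lipschitz constant of $\nabla\ell(\cdot,z)$ has expectation at most $\lambda^2d$.

These are the assumptions of Huang and Wang, except that the bound $G$ replaces their interior condition, which forces $\nabla F_n(\theta_n^*)=0$. We also keep their segmentation. They use a particular constant $\kappa$ proportional to $d/B$, and we allow any fixed $\kappa>0$.

**Definition 2.1 (Segmentation).** The minimizers consist of $J$ quasi-stationary segments if there are integers $0=N_0<\dots<N_J=N-1$ with
$$\operatorname{diam}\{\theta_n^*:N_{j-1}<n\le N_j\}\le\sqrt{\kappa/(N_j-N_{j-1})},\qquad j=1,\dots,J.$$

We next recall SAWS (their Algorithm 4). Let $f_{n,k}$ and $F_{n,k}$ be the average empirical and population losses over periods $n-k,\dots,n-1$. Let $\widehat\theta_{n,k}$ minimize $f_{n,k}$ over $\Omega$. Fix $\alpha\in(0,1]$ and put
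$$\Lambda_n=\frac dB\log(\alpha^{-1}+B+n).$$
Start with $K_1=0$ and any $\theta_1\in\Omega$. At time $n\ge2$, the candidate windows are $K_{n-1}+1$ and all smaller numbers among $1,2,4,\dots$. A candidate $k$ is *admissible* if
$$f_{n,i}(\widehat\theta_{n,k})-\min_\Omega f_{n,i}\le C_\tau\Lambda_n/i\quad\text{for every candidate }i\le k.$$
SAWS takes the largest admissible candidate $K_n$ and plays $\theta_n=\widehat\theta_{n,K_n}$.

**Notation.** Norms are Euclidean unless indicated. We write $\mathcal N_K(x)$ for the normal cone of $K$ at $x$. The symbols $\lesssim$ and $\asymp$ hide constants that depend on the fixed sets and problem parameters, including $d$ and $B$. The symbols $\widetilde O$ and $\widetilde\Theta$ also hide powers of $\log(N/\alpha)$. Two-sided estimates in a scale $h$ refer to $0<h\le1$.

## 3 Regret Analysis under Active Constraints

### 3.1 A Modulus of the Decision Set

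At a boundary minimizer, the excess risk has a linear part as well as a quadratic part. The next definition measures how small one decision can make both parts, for all minimizers in a small set.

**Definition 3.1 (Modulus).** For a closed convex set $K$ and $x,y\in K$, define the *slack* and the *cost*
$$e_K(y,x)=\max_{g\in\mathcal N_K(x),\ \|g\|\le1}\langle g,x-y\rangle,\qquad c_K(y,x)=\|y-x\|^2+e_K(y,x).$$
For nonempty bounded $S\subseteq K$, let
$$\operatorname{rad}_K(S)=\min_{y\in K}\sup_{x\in S}c_K(y,x),\qquad m_K(h)=\sup_{\operatorname{diam}S\le h}\operatorname{rad}_K(S).$$

Two-point sets and the choice $y\in S$ show that
$$\min\{h,M\}^2/4\le m_\Omega(h)\le h+h^2.\tag{1}$$
The largest cost of a segment of length at most $T$ will be
$$\Gamma_\Omega(T)=\max_{k\in\mathbb Z,\ 1\le k\le T}k\,m_\Omega\big(\sqrt{\kappa/k}\big).$$
By (1), $1\lesssim\Gamma_\Omega(T)\lesssim\sqrt T$.

### 3.2 Regret Bounds

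Huang and Wang call $f$ and $g$ *$(\varepsilon,\delta)$-close* if $f-\min f\le e^\varepsilon(g-\min g+\delta)$ and the same holds with $f$ and $g$ exchanged. In the interior, nearby minimizers imply closeness. This fails at the boundary. On $[0,1]$, the losses $\theta^2$ and $\theta^2+\theta$ share a minimizer, but evaluating at $\theta=e^{-\varepsilon}/2$ shows that closeness requires $\delta\ge e^{-2\varepsilon}/4$.

The following bound requires no closeness between different periods.

**Theorem 3.1 (Oracle inequality).** Let Assumptions 2.1 and 2.2 hold, and let $C_\tau$ exceed a constant determined by $M,\rho,\sigma,\lambda$. With probability at least $1-\alpha$, SAWS satisfies
$$\mathrm{Reg}_N\le C(d+B)\log^3(\alpha^{-1}+B+N)\bigg[\frac{Jd}B+\sum_{j=1}^J\sum_{n=N_{j-1}+1}^{N_j}\Delta_n(y_j)\bigg]$$
simultaneously for all $N\ge2$, all partitions $0=N_0<\dots<N_J=N-1$, and all $y_1,\dots,y_J\in\Omega$. The constant $C$ depends only on $M,\rho,L,G,C_\tau$.

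**Theorem 3.2 (Regret bound).** On the same event, whenever the minimizers consist of $J$ quasi-stationary segments,
$$\mathrm{Reg}_N=\widetilde O\Big(J\,\Gamma_\Omega\big((N-1)/J\big)\Big).$$

Both theorems are proved in Appendix A. In particular, if $m_\Omega(h)\lesssim h^\beta$ with $\beta\in[1,2]$, the regret is $\widetilde O(J(N/J)^{1-\beta/2})$. The algorithm uses neither $J$, $G$ nor the modulus.

### 3.3 Common Settings

The first example follows from Theorem 4.1. The others are verified in Appendix A.4.

**Example 3.1 (Linear or smooth constraints).** Every polytope has $m_\Omega(h)\asymp h^2$. So does every convex body defined by finitely many $C^2$ inequalities whose active gradients are linearly independent at each point.

**Example 3.2 (Semidefinite constraints).** For symmetric $q\times q$ matrices with $q\ge2$, the body $\{X\succeq0:\operatorname{tr}X\le1\}$ has $m_\Omega(h)\asymp h^{4/3}$.

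**Example 3.3 (Tangent constraints).** The body $\{x\in[-1,1]^3:\|x\|^2\le2\}$ has $m_\Omega(h)\asymp h$, although the cube and the ball each have modulus of order $h^2$.

**Example 3.4 (Unbounded curvature).** For $1<p<2$, the planar $\ell_p$ ball has $m_\Omega(h)\asymp h^p$.

## 4 A General Theory for Cone Reducible Sets

The examples show that arbitrary convex bodies realize every power in $[1,2]$. A standard regularity condition rules out many of them.

**Definition 4.1 (Cone reducibility; Bonnans and Shapiro, 2000).** A *reduction* of $\Omega$ at $\bar x\in\Omega$ consists of an open neighborhood $U$ of $\bar x$, a $C^2$ map $\Xi:U\to\mathbb R^q$, and a pointed closed convex cone $\mathcal C\subseteq\mathbb R^q$, such that
$$\Xi(\bar x)=0,\qquad D\Xi(\bar x)\text{ is onto},\qquad\Omega\cap U=\Xi^{-1}(\mathcal C).$$
We allow $q=0$. The body is *cone reducible* if it has a reduction at every point.

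The bodies in Example 3.1 are cone reducible and have polyhedral tangent cones. For a polytope, take $\Xi$ affine. For smooth constraints, take $\Xi$ to be the vector of active constraint functions.

**Theorem 4.1 (Classification).** For $d\ge2$, let $\beta_d=2^{d-1}/(2^{d-1}-1)$. Let $\Omega\subset\mathbb R^d$ be a cone reducible convex body.

1. If every tangent cone of $\Omega$ is polyhedral, then $m_\Omega(h)\asymp h^2$. This is always the case when $d\le2$.
2. Otherwise, $h^{4/3}\lesssim m_\Omega(h)\lesssim h^{\beta_d}$.
3. For every $d\ge3$ and $\beta\in[\beta_d,4/3]$, some cone reducible body in $\mathbb R^d$ has $m_\Omega(h)\asymp h^\beta$.

The proof is in Appendix B. The base of a non-polyhedral model cone must be curved somewhere. This gives two points within distance $\epsilon$ for which every decision has slack at least of order $\epsilon^2$. Placing them at height $\epsilon^2$ in the cone gives distance $\epsilon^3$ and cost $\epsilon^4$, which explains the gap. Bending a cone and using the result as the base of another cone repeats the effect in higher dimensions.

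## 5 Minimax Lower Bounds and Adaptivity

The hard instances are constrained Gaussian mean estimation problems.

**Definition 5.1 (Problem class).** Let $\ell(\theta,z)=\frac12\|\theta-z\|^2$ and $\mathcal P_n=N(\mu_n,I_d)$, where $\operatorname{dist}(\mu_n,\Omega)\le1$. Then $\theta_n^*$ is the projection of $\mu_n$ onto $\Omega$. Let $\mathfrak R_\Omega(N,J)$ be the minimax expected regret over such sequences with at most $J$ quasi-stationary segments. Algorithms may randomize and may know $N$ and $J$.

**Theorem 5.1 (Lower bound).** For every convex body and $2\le J\le N-1$,
$$\mathfrak R_\Omega(N,J)\ge\tfrac18J\,\Gamma_\Omega\big((N-1)/J\big).$$
For every $N\ge2$, we also have $\mathfrak R_\Omega(N,1)\ge\frac14(N-1)\,m_\Omega\big(\sqrt{\kappa/(N-1)}\big)$.

Say that $\Omega$ has *exponent* $\gamma$ if $\mathfrak R_\Omega(N,J)=\widetilde\Theta(J(N/J)^\gamma)$ uniformly over $1\le J\le N-1$.

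**Corollary 5.1 (Minimax rates).** On every convex body, SAWS matches the bounds in Theorem 5.1 up to logarithmic factors. If $m_\Omega(h)\asymp h^\beta$, the exponent is $1-\beta/2$. Moreover:

1. A cone reducible body has exponent $0$ if all its tangent cones are polyhedral. Otherwise, $\mathfrak R_\Omega(N,J)\gtrsim J^{2/3}N^{1/3}$.
2. For $d\ge3$, the exponents of cone reducible bodies in $\mathbb R^d$ are exactly
$$\{0\}\cup\Big[\frac13,\ \frac{2^{d-2}-1}{2^{d-1}-1}\Big].$$

The proofs are in Appendix C. The table summarizes the rates.

| Decision set | Minimax regret, up to logarithms |
|---|---|
| Polytope or Euclidean ball | $J$ |
| Positive semidefinite matrices with trace at most one | $J^{2/3}N^{1/3}$ |
| Any cone reducible body in $\mathbb R^3$ | $J$ or $J^{2/3}N^{1/3}$ |
| Worst cone reducible body in $\mathbb R^4$ | $J^{4/7}N^{3/7}$ |
| Planar $\ell_p$ ball, $1<p<2$ | $J^{p/2}N^{1-p/2}$ |
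| Intersection in Example 3.3 | $\sqrt{JN}$ |

## 6 Discussions

With active constraints, the stability principle remains optimal, but the cost of a segment depends on the decision set. In the worst case it matches the cost for losses that are only Lipschitz.

Our optimality statements concern $N$ and $J$, with $\Omega$ and $B$ fixed. Theorem 3.1 has a factor $d+B$ that is absent from the interior bound of Huang and Wang, and we do not know whether SAWS needs it. It would also be useful to have a geometric criterion for $m_\Omega(h)\asymp h^2$ without cone reducibility. Example 3.4 shows that polyhedral tangent cones alone do not suffice.

## Appendix A. Proofs for Section 3

### A.1 Preliminaries

We use two results of Huang and Wang (2025, Appendix C.4 and Section 5.2). Neither assumes interior minimizers.

- Under Assumption 2.2, for fixed $n,k$, with probability at least $1-\delta$,
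$$\sup_\Omega\|\nabla f_{n,k}-\nabla F_{n,k}\|\le C\sigma\max\{W,\sqrt W\},\qquad W=\frac d{Bk}\log(1+\delta^{-1}+Bk+M\lambda^2/\sigma),$$
where $C$ is universal.
- If $g$ is $\rho$-strongly convex and $\sup_\Omega\|\nabla f-\nabla g\|\le D$, then $f$ and $g$ are $(\log2,\,2\min\{D^2/\rho,MD\})$-close.

Take $\delta=\alpha/(2n^3)$ and apply a union bound. Use the first term of the minimum when $W\le1$, and the second otherwise. With probability at least $1-\alpha$,
$$f_{n,k}\text{ and }F_{n,k}\text{ are }(\log2,\ C_0\Lambda_n/k)\text{-close for all }1\le k<n.\tag{2}$$
Here $C_0\ge1$ depends only on $M,\rho,\sigma,\lambda$.

**Lemma A.1.** Let $u_n,v_n\in\mathbb R^p$ satisfy $\|u_n\|\le1$, $\|v_n\|\le U$ and $\sum_{i<n}|\langle u_i,v_n\rangle|\le A$ for all $n\le T$. Then
$$\sum_{n=1}^T|\langle u_n,v_n\rangle|\le p(U+A)\log_2(T+1).$$

*Proof.* Let $\mathbb B$ be the unit ball, $Z_n=\mathbb B+\sum_{i<n}[-u_i,u_i]$, and $b_n=|\langle u_n,v_n\rangle|/(U+A)\in[0,1]$. The body $Z_n$ lies in the slab $|\langle\cdot,v_n\rangle|\le U+A$. If $b_n>0$, its chords parallel to $u_n$ therefore have length at most $2\|u_n\|/b_n$. Passing to $Z_{n+1}$ lengthens each chord by $2\|u_n\|$. By Fubini's theorem,
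$$\operatorname{vol}Z_{n+1}\ge(1+b_n)\operatorname{vol}Z_n\ge2^{b_n}\operatorname{vol}Z_n.$$
This also holds when $b_n=0$. The claim follows from $Z_1=\mathbb B$ and $Z_{T+1}\subseteq(T+1)\mathbb B$. ∎

### A.2 Proof of Theorem 3.1

Assume (2), and let $C_\tau\ge8C_0$. Call an interval $I$ of periods *calm* if
$$\min_{y\in\Omega}\sum_{i\in I}\Delta_i(y)\le d/B.$$
Singletons are calm. Since $\Delta_i\ge0$, subintervals of calm intervals are calm.

**Step 1: calm candidates are admissible.** At time $n$, write
$$S_k=\sum_{i=n-k}^{n-1}\Delta_i,\qquad\widehat S_k=k\big(f_{n,k}-\min_\Omega f_{n,k}\big).$$
If $[n-k,n-1]$ is calm, then (2) and $\Lambda_n\ge d/B$ give
$$\widehat S_k\le2S_k+2C_0\Lambda_n,\qquad S_k\le2\widehat S_k+3C_0\Lambda_n.\tag{3}$$
For $i\le k$, we obtain $S_i(\widehat\theta_{n,k})\le S_k(\widehat\theta_{n,k})\le3C_0\Lambda_n$. Applying (3) to $i$ gives $\widehat S_i(\widehat\theta_{n,k})\le8C_0\Lambda_n$. Thus $k$ passes every test.

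**Step 2: the decision is good for the recent past.** Let $[a,b]$ be calm, let $a<n\le b$, and put $t=n-a$. We claim that some candidate $k$ at time $n$ lies in $[t/2,t]$. Step 1 then implies $K_n\ge k$.

For $t=1$, take $k=1$. For $t\ge2$, induction gives $K_{n-1}+1\ge t/2$. If $K_{n-1}+1\le t$, take this candidate. Otherwise, take the largest power of two not exceeding $t$. This proves the claim.

The selected window passes its test against $k$. By (3),
$$\sum_{i=n-k}^{n-1}\Delta_i(\theta_n)\le3C_\tau\Lambda_N.\tag{4}$$

**Step 3: regret on a calm interval.** Define
$$q_i(\theta)=\langle\nabla F_i(\theta_i^*),\theta-\theta_i^*\rangle+\frac\rho2\|\theta-\theta_i^*\|^2.$$
The first term is nonnegative on $\Omega$, so $0\le q_i\le\Delta_i\le(L/\rho)q_i$. After translating so that $0\in\Omega$, we can write
$$q_i(\theta)=\big\langle u_i,\ C(1,\theta,\|\theta\|^2)\big\rangle,\qquad u_i\in\mathbb R^{d+2},\quad\|u_i\|\le1,$$
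where $C$ depends only on $M,\rho,G$.

Split $(a,b]$ into the pieces $\{n:2^s\le n-a<2^{s+1}\}$. Fewer than $(n-a)/2$ indices precede $n$ in its piece, so all of them appear in the sum (4). Lemma A.1 thus applies to each piece with $A=3C_\tau\Lambda_N$. Period $a$ costs at most $GM+LM^2/2$. Summing over the pieces gives
$$\sum_{n=a}^b\Delta_n(\theta_n)\le Cd\,(1+d/B)\log^3(\alpha^{-1}+B+N).\tag{5}$$

**Step 4: counting intervals.** Divide $(N_{j-1},N_j]$ greedily into maximal calm intervals. The union of two consecutive intervals is not calm, so the excess risks of $y_j$ on that union sum to more than $d/B$. Hence the number of intervals is at most
$$1+\frac{2B}d\sum_{n=N_{j-1}+1}^{N_j}\Delta_n(y_j).$$
Sum over $j$, add the singleton $\{N\}$, and multiply by the bound in (5). ∎

### A.3 Proof of Theorem 3.2

Since $-\nabla F_n(\theta_n^*)\in\mathcal N_\Omega(\theta_n^*)$, smoothness gives $\Delta_n(y)\le\max\{G,L\}\,c_\Omega(y,\theta_n^*)$. Put $n_j=N_j-N_{j-1}$, and let $y_j$ attain the radius of the minimizers in segment $j$. Theorem 3.1 and (1) give
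$$\mathrm{Reg}_N=\widetilde O\Big(\sum_{j=1}^Jn_j\,m_\Omega\big(\sqrt{\kappa/n_j}\big)\Big).\tag{6}$$
Let $T=(N-1)/J$. A summand with $n_j\le T$ is at most $\Gamma_\Omega(T)$. By monotonicity of $m_\Omega$, any other summand is at most $(n_j/\lfloor T\rfloor)\Gamma_\Omega(T)$. The sum is therefore at most $3J\Gamma_\Omega(T)$. ∎

### A.4 Verifications of Examples 3.2, 3.3 and 3.4

By (1), it suffices to consider small $h$.

**Example 3.2.** The normals at $X$ are the matrices $tI-Z$ with
$$Z\succeq0,\qquad ZX=0,\qquad t\ge0,\qquad t(1-\operatorname{tr}X)=0.$$
If $t>0$, then $Z$ is singular, so $t$ is an eigenvalue of the normal. A normal of Frobenius norm at most one thus has $t\le1$ and $Z\preceq2I$.

Let $\operatorname{diam}S\le h$, fix $X_0\in S$, and put $v=h^{2/3}$. Form $Y$ by setting the eigenvalues of $X_0$ below $v$ to zero. If $S$ contains a matrix of trace one, also rescale $Y$ to have trace one, by a factor $1+O(v)$. Then $Y\preceq2X_0^2/v$. For $X\in S$, we have $\|Y-X\|\lesssim v$ and
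$$\langle tI-Z,X-Y\rangle=\langle Z,Y\rangle\le\frac2v\operatorname{tr}\big((X_0-X)Z(X_0-X)\big)\le\frac{4h^2}v.$$
Hence $m_\Omega(h)\lesssim h^{4/3}$.

Conversely, let $\xi_\pm=(\cos\epsilon,\pm\sin\epsilon,0,\dots,0)$ and $X_\pm=\epsilon^2\xi_\pm\xi_\pm^\top$. These matrices are within $3\epsilon^3$ of each other. They have normals $-Z_\pm$, where $Z_\pm=I-\xi_\pm\xi_\pm^\top$ and $Z_++Z_-\succeq2\sin^2(\epsilon)I$. If $\operatorname{tr}Y\ge\epsilon^2/2$, one slack is $\gtrsim\epsilon^4$. Otherwise, $\|Y-X_\pm\|^2\gtrsim\epsilon^4$.

**Example 3.3.** The points $(1,\sqrt{1-t^2},t)$ and $(\sqrt{1-t^2},1,t)$ are within $\sqrt2t^2$ of each other. The first and second coordinate vectors, respectively, are normals there. Every $y\in\Omega$ satisfies
$$(1-y_1)+(1-y_2)\ge(2-y_1^2-y_2^2)/2\ge y_3^2/2.$$
One of the two costs is thus at least $(y_3-t)^2+y_3^2/4\ge t^2/5$. The matching upper bound is (1).

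**Example 3.4.** If $S$ has no boundary point, all slacks vanish. Otherwise, take a boundary point $y\in S$, and put $\varphi=\|\cdot\|_p^p$. At a boundary point $x\in S$, the normals are multiples of $\nabla\varphi(x)$, whose norm is of order one. Since $\nabla\varphi$ is $(p-1)$-Hölder,
$$\langle\nabla\varphi(x),x-y\rangle=\varphi(y)-\varphi(x)-\langle\nabla\varphi(x),y-x\rangle\lesssim h^p.$$
Conversely, take $x_\pm=(\pm t,b)$ with $b=(1-t^p)^{1/p}$, and the normals $g_\pm=(\pm t^{p-1},b^{p-1})$. The average of $\langle g_\pm,x_\pm-y\rangle$ is $1-b^{p-1}y_2\ge1-b^{p-1}\asymp t^p$. ∎

## Appendix B. Proofs for Section 4

### B.1 Local Models

By the inverse function theorem, a reduction extends to a local $C^2$ diffeomorphism $\Phi=(\Xi,\Xi')$ with $\Phi(\bar x)=0$. We call $\Phi$ a *chart*. It identifies $\Omega$ locally with $\mathcal C\times\mathbb R^{d-q}$, and its derivative identifies the tangent cone at $\bar x$ with this product. In particular, $\mathcal C$ has nonempty interior, and it is polyhedral exactly when the tangent cone is.

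**Lemma B.1 (Change of coordinates).** For $S\subseteq\Omega$ sufficiently close to $\bar x$,
$$\operatorname{rad}_{\mathcal C}(\Xi(S))\lesssim\operatorname{rad}_\Omega(S)\lesssim\operatorname{rad}_{\mathcal C}(\Xi(S))+(\operatorname{diam}S)^2.$$

*Proof.* Let $K=\mathcal C\times\mathbb R^{d-q}$. If $g\in\mathcal N_K(\Phi(x))$, then $x$ locally maximizes $\langle g,\Phi(\cdot)\rangle$ over $\Omega$. Hence $D\Phi(x)^\top g\in\mathcal N_\Omega(x)$. For $\|g\|\le1$ and $x,y\in\Omega$ near $\bar x$, Taylor's theorem gives
$$\langle g,\Phi(x)-\Phi(y)\rangle\le\langle D\Phi(x)^\top g,x-y\rangle+C\|x-y\|^2.$$
Thus $c_K(\Phi(y),\Phi(x))\lesssim c_\Omega(y,x)$. The same argument for $\Phi^{-1}$ gives the reverse bound.

For a set of diameter $h$, a point attaining the radius lies within $\sqrt{h+h^2}$ of the set. The local comparison therefore gives $\operatorname{rad}_\Omega(S)\asymp\operatorname{rad}_K(\Phi(S))$. Finally, the factor $\mathbb R^{d-q}$ contributes no slack. Dropping it cannot increase the radius, and decreases it by at most $(\operatorname{diam}\Phi(S))^2$. ∎

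By compactness and the boundedness of $m_\Omega$, a bound $\operatorname{rad}_\Omega(S)\lesssim(\operatorname{diam}S)^\beta$ near every point implies $m_\Omega(h)\lesssim h^\beta$ for all $h>0$.

When $q\ge2$, a linear change of coordinates gives
$$\mathcal C=\operatorname{cone}(Q)=\{(tu,t):u\in Q,\ t\ge0\},$$
where the *base* $Q\subset\mathbb R^{q-1}$ is a convex body with $0$ in its interior.

**Lemma B.2 (Inheritance).** If $\Omega$ is cone reducible, then so is $Q$.

*Proof.* Fix $\bar u\in Q$ and a small $t_0>0$. The map $\Psi(u,t,z)=\Phi^{-1}(tu,t,z)$ is a diffeomorphism near $(\bar u,t_0,0)$. Its value lies in $\Omega$ exactly when $u\in Q$.

Take a reduction $(\widetilde\Xi,\widetilde{\mathcal C})$ of $\Omega$ at $\Psi(\bar u,t_0,0)$, and let $H=\widetilde\Xi\circ\Psi$. The map $H(\bar u,\cdot,\cdot)$ takes values in $\widetilde{\mathcal C}$ and vanishes at $(t_0,0)$. Its directional derivatives there lie in $\widetilde{\mathcal C}\cap(-\widetilde{\mathcal C})=\{0\}$. Hence the derivative of $H$ in $u$ alone is onto, and $u\mapsto H(u,t_0,0)$ is a reduction of $Q$ at $\bar u$. ∎

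We also need a formula for slacks. Let $Q$ be any convex body with $0$ in its interior. Let $\phi$ be concave, Lipschitz and $C^1$ on a closed interval $I$, and positive in its interior. Define
$$\Sigma=\{(\phi(t)u,t):u\in Q,\ t\in I\},\qquad b(s,t)=\phi(t)+\phi'(t)(s-t)-\phi(s)\ge0.$$
The set $\Sigma$ is convex. For $t$ in the interior of $I$, the normals at $x=(\phi(t)u,t)$ are the vectors $\nu=(g,-\phi'(t)\langle g,u\rangle)$ with $g\in\mathcal N_Q(u)$. They satisfy $\|\nu\|\asymp\|g\|\asymp\langle g,u\rangle$. For $y=(\phi(s)w,s)\in\Sigma$,
$$\langle\nu,x-y\rangle=\phi(s)\langle g,u-w\rangle+\langle g,u\rangle\,b(s,t).$$
Consequently,
$$e_\Sigma(y,x)\asymp\phi(s)\,e_Q(w,u)+b(s,t)\,\mathbf 1\{u\in\partial Q\}.\tag{7}$$
We call the last coordinate of a point its *height*, and $u$ its *base point*. For a cone, $\phi(t)=t$ and $b=0$.

### B.2 Proof of Theorem 4.1, Part 1

Let $\mathcal C=\{x:\langle a_i,x\rangle\le0\text{ for all }i\}$ be polyhedral, and let $S\subseteq\mathcal C$ have diameter $h$. Let $\mathcal F$ be the face on which every constraint that is active somewhere in $S$ holds with equality. This face contains $0$.

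Any $x_0\in S$ violates each of these equalities by $O(h)$. Hoffman's (1952) bound states that the distance to a fixed nonempty polyhedron is at most a constant times the largest constraint violation. There are finitely many faces, so some $y\in\mathcal F$ has $\|y-x_0\|\lesssim h$.

A normal at $x\in S$ is a combination of the vectors $a_i$ active at $x$, so it is orthogonal to $x-y$. Thus $\operatorname{rad}_{\mathcal C}(S)\lesssim h^2$. Lemma B.1 and (1) prove the claim. Closed convex cones in dimension at most two are always polyhedral. ∎

### B.3 Proof of Theorem 4.1, Part 2

**Upper bound.** We prove $m_\Omega(h)\lesssim h^{\beta_d}$ for all cone reducible bodies by induction on $d$. Section B.2 handles $d=2$, as well as every reduction with $q\le2$. For $q\ge3$, Lemma B.2 and the induction hypothesis give $m_Q(h)\lesssim h^\beta$ with $\beta=\beta_{d-1}$.

Let $S\subseteq\operatorname{cone}(Q)$ have diameter $h\in(0,1]$ and contain a point of height $s\le1$. Put $v=h^{\beta/(1+\beta)}\ge h$.

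- If $s\le2v$, take $y=0$. A normal to a cone at $x$ is orthogonal to $x$, so the cost is $\|x\|^2\lesssim v^2$.
- If $s>2v$, all heights in $S$ lie in $[s/2,3s/2]$, and the base points form a set of diameter $O(h/s)$. Choose $w\in Q$ attaining the radius of that set, and take $y=(sw,s)$. For $x\in S$ with base point $u$, we have $\|y-x\|\lesssim s\|w-u\|+h$. By (7),
$$c_{\mathcal C}(y,x)\lesssim s\,c_Q(w,u)+h^2\lesssim h^\beta v^{1-\beta}+h^2\lesssim v^2.$$

Since $2\beta_{d-1}/(1+\beta_{d-1})=\beta_d$, Lemma B.1 completes the induction.

**Lower bound.** We first locate curvature in the base.

**Lemma B.3.** Let $Q$ be a cone reducible convex body that is not a polytope. For every small $\epsilon>0$, there are $u,u'\in\partial Q$ with $\|u-u'\|\le\epsilon$ and
$$\max\{e_Q(w,u),e_Q(w,u')\}\gtrsim\epsilon^2\quad\text{for all }w\in Q.$$

*Proof.* Let $E$ be the set of points of $Q$ that are farthest from some point of the ambient space. A point farthest from $-R\xi$ maximizes $\langle\xi,w\rangle+\|w\|^2/(2R)$ over $Q$. Letting $R\to\infty$ shows that $E$ and $Q$ have the same support function. Since $Q$ is not a polytope, $E$ is infinite.

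Cover $Q$ by finitely many charts, and choose $u\in E$ that is not the center of any of them. In a chart $\Phi$ containing $u$, the curve $s\mapsto\Phi^{-1}((1+s)\Phi(u))$ stays in $Q$ for small $s$ of either sign. Its velocity is nonzero. After rescaling, it has the form $u+s\xi+O(s^2)$ with $\|\xi\|=1$.

Suppose $u$ is farthest from $p$, and put $g=2(u-p)$. Expanding $\|w-p\|^2\le\|u-p\|^2$ gives
$$\langle g,u-w\rangle\ge\|w-u\|^2\quad\text{for all }w\in Q.\tag{8}$$
In particular, $g\in\mathcal N_Q(u)$ and $\langle g,\xi\rangle=0$.

Let $g'=g+\epsilon\xi$, and let $u'$ maximize $\langle g',\cdot\rangle$ over $Q$. By (8),
$$0\le\langle g',u'-u\rangle\le-\|u'-u\|^2+\epsilon\|u'-u\|,$$
so $\|u'-u\|\le\epsilon$. Comparison with the curve gives $\langle g',u'-u\rangle\ge\epsilon s-Cs^2$ for small $s$. Taking $s=\epsilon/(2C)$ yields $\langle g',u'-u\rangle\ge2a\epsilon^2$ for a constant $a>0$.

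Now fix $w\in Q$. If $\|w-u\|\ge a\epsilon$, then (8) gives $e_Q(w,u)\gtrsim\epsilon^2$. Otherwise,
$$\langle g',u'-w\rangle=\langle g',u'-u\rangle+\langle g,u-w\rangle+\epsilon\langle\xi,u-w\rangle\ge a\epsilon^2,$$
so $e_Q(w,u')\gtrsim\epsilon^2$. ∎

At a point with a non-polyhedral tangent cone, the base $Q$ is not a polytope. By Lemma B.2, we may apply Lemma B.3 to it. The set
$$S'=\{(\epsilon^2u,\epsilon^2),(\epsilon^2u',\epsilon^2)\}\subset\mathcal C$$
has diameter at most $\epsilon^3$. A decision of height below $\epsilon^2/2$ has squared distance at least $\epsilon^4/4$ from both points. By (7), any other decision has slack $\gtrsim\epsilon^4$ at one of them.

Apply Lemma B.1 to $\Phi^{-1}(S'\times\{0\})$. We obtain $m_\Omega(C\epsilon^3)\gtrsim\epsilon^4$ for all small $\epsilon$, as required. ∎

### B.4 Proof of Theorem 4.1, Part 3

Here we track distance and slack separately. Say that a convex body $Q$ has *type* $a\in(1,2]$ if it has the following two properties.

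**(U)** Whenever $0<h\le v\le1$ and $S\subseteq Q$ has diameter at most $h$, some $y\in Q$ satisfies $\|y-x\|\lesssim v$ and $e_Q(y,x)\lesssim v(h/v)^a$ for all $x\in S$.

**(L)** For every small $h$, there are $x,x'\in\partial Q$ with $\|x-x'\|\le h$ and $\max\{e_Q(y,x),e_Q(y,x')\}\gtrsim h^a$ for all $y\in Q$.

When $h\asymp v$, any $y\in S$ satisfies (U). We may therefore apply (U) whenever $h\lesssim v$, and assume $h\le v/2$ when proving it.

The unit ball in dimension at least two has type $2$. Indeed, at a boundary point $x$, the slack is $1-\langle x,y\rangle\ge\|x-y\|^2/2$, with equality if $y$ is also on the boundary. This gives (L). For (U), take $y\in S$, on the boundary if possible.

For $p\ge2$, define $\phi$ on $[-1,1]$ by
$$\phi(\pm1)=0,\qquad\phi''(t)=-(1-t^2)^{p-2}.$$
This function is even, concave and $C^2$, with $\phi(t)\asymp1-|t|$ and $\phi'(\pm1)\ne0$. Let $\Sigma_pQ=\{(\phi(t)u,t):u\in Q,\ |t|\le1\}$.

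**Lemma B.4.** Let $Q$ be cone reducible, have type $a$, and contain $0$ in its interior. Then $\Sigma_pQ$ is cone reducible, contains $0$ in its interior, and has type $a'$, where
$$1-\frac1{a'}=\Big(1-\frac1a\Big)\Big(1-\frac1p\Big).$$
If $p=2$, then also $m_{\Sigma_2Q}(h)\asymp h^{a'}$.

*Proof.* Write $\Sigma=\Sigma_pQ$. It contains $0$ in its interior because $\phi(0)>0$. Extend $\phi$ to a $C^2$ function on $\mathbb R$. At the tips $(0,\pm1)$, the map $(z,t)\mapsto(z,\phi(t))$ is a reduction to $\operatorname{cone}(Q)$. Elsewhere, compose $(z,t)\mapsto z/\phi(t)$ with a reduction of $Q$.

*Upper bounds.* Let $\operatorname{diam}S\le h\le v\le1$. We claim that some $y\in\Sigma$ satisfies
$$\|y-x\|\lesssim v,\qquad e_\Sigma(y,x)\lesssim v^p+v(h/v)^a\qquad\text{for all }x\in S.\tag{9}$$
We may assume $h\le v/2$. By symmetry, we may also assume that $S$ contains a point of height $s\ge0$. Put $r=1-s$.

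- If $r\le2v$, take $y=(0,1)$. A point of $S$ at height $t$ is within $O(v)$ of $y$. Its slack is zero if $t=1$. Otherwise, (7) bounds it by a constant times $b(1,t)\lesssim(1-t)^p\lesssim v^p$.
- If $r>2v$, then $\phi(t)\asymp r$ throughout $S$, and the base points form a set of diameter $O(h/r)$. Apply (U) to this set with $v/r$ in place of $v$, obtaining $w\in Q$. The point $y=(\phi(s)w,s)$ is within $O(v)$ of every point of $S$. By (7), its slack is $\lesssim v(h/v)^a+h^2\lesssim v(h/v)^a$.

This proves (9). Now put $v_*=h^{a/(p+a-1)}\in[h,1]$, so that
$$v_*^p=v_*(h/v_*)^a=h^{a'}.$$
Apply (9) with $\min\{v,v_*\}$ in place of $v$. The slack is $\lesssim v(h/v)^a$ if $v\le v_*$, and $\lesssim h^{a'}$ otherwise. Both quantities are at most $v(h/v)^{a'}$, because $1<a'\le a$. This proves (U).

If $p=2$, then (9) with $v=v_*$ also gives $m_\Sigma(h)\lesssim v_*^2=h^{a'}$.

*Lower bounds.* Let $h$ be small, and put $r=v_*$ and $t=1-r$. Both $r$ and $h/\phi(t)$ tend to zero with $h$. Take $u,u'$ from (L) for $Q$ at scale $h/\phi(t)$. The boundary points $(\phi(t)u,t)$ and $(\phi(t)u',t)$ are within $h$ of each other.

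Consider a decision of height $s$. If $|s-t|\le r/2$, then $\phi(s)\asymp r$, and by (7) one slack is $\gtrsim r(h/r)^a=h^{a'}$. Otherwise, since $-\phi''\gtrsim r^{p-2}$ on $[t-r/2,t+r/2]$, we have $b(s,t)\gtrsim r^p=h^{a'}$, and (7) applies again. This proves (L), and hence $m_\Sigma(h)\gtrsim h^{a'}$. ∎

Applying $\Sigma_2$ to the ball in $\mathbb R^{d-1}$ gives $\beta=4/3$. For $d\ge4$, start from the disc, apply $\Sigma_p$ exactly $d-3$ times, and then apply $\Sigma_2$. The resulting body in $\mathbb R^d$ has $m_\Omega(h)\asymp h^\beta$, where
$$1-\frac1\beta=\frac14\Big(1-\frac1p\Big)^{d-3}.$$
As $p$ ranges over $[2,\infty)$, the value $\beta$ ranges over $[\beta_d,4/3)$. ∎

## Appendix C. Proofs for Section 5

### C.1 Proof of Theorem 5.1

Fix an integer $k\ge1$ and let $h=\sqrt{\kappa/k}$. Choose $S\subseteq\Omega$ with diameter at most $h$ and $\operatorname{rad}_\Omega(S)\ge m_\Omega(h)/2$. Taking its closure preserves both properties, so we may assume that
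$$\mathcal M=\{(x,g):x\in S,\ g\in\mathcal N_\Omega(x),\ \|g\|\le1\}$$
is compact. For $(x,g)\in\mathcal M$, the Gaussian distribution with mean $x+g$ has minimizer $x$ and excess risk
$$\Delta_{x,g}(y)=\tfrac12\|y-x\|^2+\langle g,x-y\rangle.$$
This function is jointly continuous and convex in $y$. By the minimax theorem (Sion, 1958), some distribution $\pi$ on $\mathcal M$ satisfies
$$\min_{y\in\Omega}\mathbb E_\pi\Delta_{x,g}(y)=\min_{y\in\Omega}\max_{\mathcal M}\Delta_{x,g}(y)\ge m_\Omega(h)/4.$$

Draw the means independently in this way over $k$ consecutive periods. Every realization forms one quasi-stationary segment. The current mean is independent of the current decision, so every algorithm has expected regret at least $k\,m_\Omega(h)/4$ on the segment.

For $J=1$, take $k=N-1$. For $J\ge2$, let $k$ attain $\Gamma_\Omega((N-1)/J)$, use $J-1$ such segments, and keep the mean constant afterwards. This gives at most $J$ segments, and $J-1\ge J/2$. The worst-case expected regret is at least its average over the random means. ∎

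### C.2 Proof of Corollary 5.1

The Gaussian instances satisfy Assumptions 2.1 and 2.2 with $\rho=L=G=\lambda=1$ and a universal $\sigma$. Their excess risk is bounded in each period. Taking $\alpha=1/N$ therefore turns our upper bounds into bounds in expectation.

Theorem 3.2 matches Theorem 5.1 for $J\ge2$, and (6) matches it for $J=1$. An upper or lower bound of order $h^\beta$ on the modulus thus gives the corresponding bound $J(N/J)^{1-\beta/2}$ on the minimax regret, with logarithmic factors only in the upper bound. The remaining claims follow from Theorem 4.1 and
$$1-\frac{\beta_d}2=\frac{2^{d-2}-1}{2^{d-1}-1}.\qquad∎$$
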